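# Sharp Step Sizes and Convergence Rates of Distributed Gradient Play in Games with Unconstrained Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed gradient play in $n$-player games with strongly monotone mappings and unconstrained action sets. Let $\kappa$ be the ratio of the players' Lipschitz constant to the strong monotonicity constant. Let $1=\sigma_1>\sigma_2\ge\dots\ge\sigma_n$ be the singular values of the mixing matrix, and let $H^2=\sum_{k\ge2}(1-\sigma_k)^{-2}$. We prove geometric convergence with time constant $O(n\kappa^2H)$, which is always $O(n^{3/2}\kappa^2/(1-\sigma_2))$. The analysis of Tatarenko and Nedić gives the order $n^3\kappa^4/(1-\sigma_2)$. Later results, including one for an accelerated variant, give $n^2\kappa^2/(1-\sigma_2)$. Moreover, we prove a lower bound for every symmetric positive semidefinite mixing matrix. For $n\ge4$ and $\kappa$ above an absolute constant, no constant step size improves our time constant by more than a factor $O(\log n)$. On vertex-transitive networks and expanders the two bounds agree up to a constant.

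## I. Introduction

In power grids, communication networks and markets, an agent's cost often depends on decisions that the agent cannot observe. To reach a Nash equilibrium, the agents must then estimate these decisions through local communication. The basic procedure for this task is distributed gradient play, in which each player averages the neighbors' estimates and takes one gradient step. This paper determines how large its step size can be and how fast it converges.

The work [2] learns Nash equilibria by a gossip protocol with diminishing step sizes. The paper [3] obtains a geometric rate for the GRANE algorithm by means of an augmented game mapping. Tatarenko and Nedić [1] dispense with this mapping and prove that plain distributed gradient play converges geometrically. Apart from the spectral gap, their time constant has the order $n^3\kappa^4$.

Bianchi and Grammatico [4] evaluate the gradients after the averaging step and allow constraints and time-varying graphs. Their condition yields the order $n^2\kappa^2$. A proximal method is studied in [5], and time-varying directed graphs in [6]. The work [7] accelerates gradient play by operator extrapolation and also reaches $n^2\kappa^2$; see [8] for its continuation. All these conditions are sufficient ones. We are not aware of a better guarantee for gradient play under these assumptions, or of a matching necessary condition.

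We improve the guarantee of [4], [7] by a factor of order between $\sqrt n$ and $n$, without changing the algorithm of [1]. The relevant network parameter involves the whole spectrum of the mixing matrix. We then construct games on which larger step sizes make the iterates circle the equilibrium forever.

The splitting into an average and a disagreement term is taken from [1], and our induction is a small-gain argument in the spirit of [9]. The idea of prescribing a rotating trajectory and fitting a problem to it was used for the heavy-ball method in [10]. The new ingredients are a spectral estimate of the disagreement and the construction of such trajectories on an arbitrary symmetric network.

Section II describes the game, and Section III states the results. Sections IV and V contain the proofs. Section VI compares the rates with earlier ones, and Section VII concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors, and $\Pi=\frac1n\mathbf 1\mathbf 1^T$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm Fro}$. For a matrix $A$, $\sigma_k(A)$ is its $k$th largest singular value and $A_S$ is its principal submatrix on an index set $S$. The diagonal matrix with diagonal $v$ is ${\rm Diag}(v)$. The imaginary unit is $\iota$. In the proofs, $O(\cdot)$ hides only absolute constants.

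## II. Problem Formulation

There are $n\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{d_i}$ and has a cost $J_i(x_i,x_{-i})$ that is continuously differentiable in $x_i$. With $d=\sum_id_i$, the game mapping on $\mathbb R^d$ is
$$F(x)=(\nabla_1J_1(x),\dots,\nabla_nJ_n(x)).$$
We work under the assumptions of [1].

**Assumption 1.** For some $\mu>0$ and all $x,y$, we have $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$.

**Assumption 2.** Each $\nabla_iJ_i:\mathbb R^d\to\mathbb R^{d_i}$ is $L$-Lipschitz.

We put $\kappa=L/\mu\ge1$. We let $L_F\in[L,\sqrt nL]$ be a Lipschitz constant of $F$. The choice $L_F=\sqrt nL$ is always valid, so this is no extra assumption.

**Assumption 3.** The players communicate over a connected undirected graph. The mixing matrix $W$ is nonnegative and doubly stochastic, and its off-diagonal entries are positive exactly on the arcs. Its singular values $\sigma_k=\sigma_k(W)$ satisfy $\sigma:=\sigma_2<1$.

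*Remark 1.* The inequality $\sigma<1$, which is also used in [1], follows from connectedness when the diagonal of $W$ is positive.

**Definition 1.** A joint action $x^*$ is a *Nash equilibrium* if $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ for every $i$.

Under Assumptions 1 and 2 there is exactly one Nash equilibrium, and it is characterized by $F(x^*)=0$ [12, Theorem 2.3.3].

## III. Distributed Learning of Nash Equilibria

Player $i$ keeps an estimate $x_{(i)}\in\mathbb R^d$ of the joint action. These estimates are the rows of a matrix $\mathbf x\in\mathbb R^{n\times d}$. Let $\tilde F(\mathbf x)$ be the matrix whose $i$th row contains $\nabla_iJ_i(x_{(i)})$ in the $i$th block and zeros elsewhere. Distributed gradient play is the iteration
$$\mathbf x^{t+1}=W\mathbf x^t-\alpha\tilde F(\mathbf x^t).\tag{1}$$
Let $\mathbf x^*$ be the matrix with all rows equal to $x^*$, and let $\bar x^t=\frac1n\sum_ix^t_{(i)}$. Define
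$$H=\Big(\sum_{k=2}^n\frac1{(1-\sigma_k)^2}\Big)^{1/2},\qquad \Lambda=\min\Big\{LH,\ \frac{L_F}{1-\sigma}\Big\}.$$
Note that
$$\max\Big\{\sqrt{n-1},\frac1{1-\sigma}\Big\}\le H\le\frac{\sqrt{n-1}}{1-\sigma}.\tag{2}$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\alpha\le\mu/(4L\Lambda)$. In particular, any $0<\alpha\le\mu/(4L^2H)$ is allowed. Then for every $\mathbf x^0$ and all $t\ge0$,*
$$\|\mathbf x^t-\mathbf x^*\|_{\rm Fro}\le\sqrt{n+1}\,R\,\Big(1-\frac{\alpha\mu}{4n}\Big)^t,$$
*where $R=\max\{\|\bar x^0-x^*\|,\ 9\kappa\|\mathbf x^0-\Pi\mathbf x^0\|_{\rm Fro}\}$.*

Thus, step sizes up to $\mu(1-\sigma)/(4LL_F)$ always work. The next theorem shows that this order is the best possible, already for scalar actions and quadratic costs.

**Theorem 2.** *Let $n\ge4$, $\sigma\in[\frac12,1)$, $\kappa\ge240$ and $L_F\in[L,\sqrt nL]$. There is a symmetric $W$ satisfying Assumption 3, with second singular value $\sigma$, that has the following property. For every*
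$$\alpha\ge8000\,\frac{\mu(1-\sigma)}{LL_F}$$
*there is a quadratic game with scalar actions and constants $\mu,L,L_F$ on which (1) fails to converge to $\mathbf x^*$ from some initial point.*

Our main lower bound applies to each symmetric network separately. For symmetric $W$, let $G$ be the pseudoinverse of $I-W$ and put
$$\chi=\frac{\sqrt n\,\max_i\|Ge_i\|}{\|G\|_{\rm Fro}}\in[1,\sqrt n].$$
If $W$ is positive semidefinite, then $\|G\|_{\rm Fro}=H$. If $W$ is invariant under a transitive group of permutations, then $\chi=1$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $n\ge4$ and $\kappa\ge C$, and let $W$ be any symmetric matrix satisfying Assumption 3. For every*
$$\alpha\ge C\log_2(2\chi)\,\frac{\mu}{L^2\|G\|_{\rm Fro}}$$
*there are a game with $d_i=2$ satisfying Assumptions 1 and 2, and a trajectory of (1), for which $\|\mathbf x^t-\mathbf x^*\|_{\rm Fro}$ is a positive constant.*

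To express these results as rates, fix $W,\mu,L$. Let $q(\alpha)$ be the supremum of $\limsup_t\|\mathbf x^t-\mathbf x^*\|_{\rm Fro}^{1/t}$ over all initial points and all games satisfying Assumptions 1 and 2. The best time constant of (1) is
$$\mathcal T=\big(1-\inf_{\alpha>0}q(\alpha)\big)^{-1}.$$

**Corollary 1.** *Under the conditions of Theorem 3, if $W$ is positive semidefinite, then*
$$\frac{n\kappa^2H}{C\log_2(2\chi)}\le\mathcal T\le16\,n\kappa^2H .$$

## IV. Proof of the Convergence Result

Let $g^t=(\nabla_iJ_i(x^t_{(i)}))_{i\in[n]}$, and put
$$a_t=\|\bar x^t-x^*\|,\qquad b_t=\|(I-\Pi)\mathbf x^t\|_{\rm Fro}.$$
Since $W$ is doubly stochastic, (1) gives
$$\bar x^{t+1}=\bar x^t-\tfrac\alpha ng^t,\tag{3}$$
$$(I-\Pi)\mathbf x^{t+1}=(W-\Pi)(I-\Pi)\mathbf x^t-\alpha(I-\Pi)\tilde F(\mathbf x^t).\tag{4}$$
The proof uses three lemmata. The first bounds the gradient matrix in two norms. The bound in the spectral norm has no factor depending on $n$.

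**Lemma 1.** *For all $t$, we have $\|g^t-F(\bar x^t)\|\le Lb_t$ and*
$$\sigma_1(\tilde F(\mathbf x^t))\le L(a_t+b_t),\qquad\|\tilde F(\mathbf x^t)\|_{\rm Fro}\le L_F(a_t+b_t).$$

*Proof.* Assumption 2 gives $\|g^t-F(\bar x^t)\|^2\le L^2\sum_i\|x^t_{(i)}-\bar x^t\|^2=L^2b_t^2$. Hence $\|\tilde F(\mathbf x^t)\|_{\rm Fro}=\|g^t\|\le L_Fa_t+Lb_t$. The rows of $\tilde F(\mathbf x^t)$ are orthogonal, so its spectral norm is its largest row norm. Since $F(x^*)=0$, the $i$th row has norm at most $L\|x^t_{(i)}-x^*\|\le L(a_t+b_t)$. ∎

Next, we estimate the disagreement. We use Fan's extension [11] of von Neumann's trace inequality: for square matrices of equal size,
$$|{\rm trace}(A_1\cdots A_m)|\le\sum_k\sigma_k(A_1)\cdots\sigma_k(A_m).\tag{5}$$
Padding with zeros extends it to rectangular factors.

**Lemma 2.** *Let $\rho\in(\sigma,1)$, and suppose that $a_l+b_l\le K\rho^l$ for all $l<t$. Then*
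$$b_t\le\sigma^tb_0+\alpha K\rho^t\min\Big\{L\Big(\sum_{k=2}^n\frac1{(\rho-\sigma_k)^2}\Big)^{1/2},\ \frac{L_F}{\rho-\sigma}\Big\}.$$

*Proof.* The singular values of $W-\Pi$ are $\sigma_2,\dots,\sigma_n,0$, and those of $I-\Pi$ are $1,\dots,1,0$. Unrolling (4) gives $b_t\le\sigma^tb_0+\alpha\|U\|_{\rm Fro}$, where
$$U=\sum_{j=0}^{t-1}(W-\Pi)^j(I-\Pi)\tilde F(\mathbf x^{t-1-j}).$$
We have $\sum_{j<t}\sigma_k^j\rho^{t-1-j}\le\rho^t/(\rho-\sigma_k)$ for $k\ge2$. The triangle inequality and Lemma 1 therefore give $\|U\|_{\rm Fro}\le L_FK\rho^t/(\rho-\sigma)$.

For the other bound, expand the second factor in ${\rm trace}(U^TU)$ and apply (5) to each term. With the spectral bound of Lemma 1 we obtain
$$\|U\|_{\rm Fro}^2\le\sum_{j=0}^{t-1}\sum_{k=2}^n\sigma_{k-1}(U)\,\sigma_k^j\,LK\rho^{t-1-j}\le LK\rho^t\sum_{k=2}^n\frac{\sigma_{k-1}(U)}{\rho-\sigma_k}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

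Finally, we consider the average.

**Lemma 3.** *If $\alpha\le\mu/(4L^2)$, then $a_{t+1}\le\big(1-\frac{7\alpha\mu}{8n}\big)a_t+\frac{\alpha L}nb_t$.*

*Proof.* Put $\eta=\alpha/n$, so that $\eta L_F^2\le\alpha L^2\le\mu/4$. By Assumption 1,
$$\|\bar x^t-x^*-\eta F(\bar x^t)\|^2\le(1-2\eta\mu+\eta^2L_F^2)a_t^2\le\big(1-\tfrac78\eta\mu\big)^2a_t^2 .$$
Now use (3) and the first bound of Lemma 1. ∎

*Proof of Theorem 1.* Let $\rho=1-\alpha\mu/(4n)$. Since $\Lambda\ge L/(1-\sigma)$, we have $\alpha\le\mu(1-\sigma)/(4L^2)$. Thus Lemma 3 applies and $1-\rho\le(1-\sigma)/32$. Consequently, $\rho-\sigma_k\ge\frac{31}{32}(1-\sigma_k)$ for $k\ge2$.

We show by induction that
$$a_t\le R\rho^t,\qquad b_t\le\frac R{2\kappa}\rho^t.$$
This holds for $t=0$. Suppose it holds at all times before $t$. Lemma 3 gives
$$a_t\le\Big(1-\frac{7\alpha\mu}{8n}+\frac{\alpha\mu}{2n}\Big)R\rho^{t-1}\le R\rho^t.$$
Lemma 2 with $K=3R/2$ gives
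$$b_t\le\Big(\frac1{9\kappa}+\frac{48}{31}\alpha\Lambda\Big)R\rho^t\le\Big(\frac19+\frac{12}{31}\Big)\frac R\kappa\rho^t\le\frac R{2\kappa}\rho^t.$$
The theorem follows from $\|\mathbf x^t-\mathbf x^*\|_{\rm Fro}^2=na_t^2+b_t^2$. ∎

*Remark 2.* The proof is unchanged if $W$ is replaced by doubly stochastic matrices $W_t$ with $\sigma_k(W_t)\le\sigma_k$. It also applies if the gradients are evaluated at $W\mathbf x^t$, as in [4], because this matrix has the same average and no larger disagreement.

## V. Proof of the Lower Bounds

Both constructions start from a rotating trajectory. For symmetric $W$ and $z=e^{\iota\omega}$ with $0<\omega<\pi$, put
$$E=n(z-1)(zI-W)^{-1},\qquad\beta=\frac{n(1-z)}\alpha.$$
For any $v\in\mathbb C^n$, the matrices $\mathbf y^t=z^tE\,{\rm Diag}(v)$ satisfy
$$\mathbf y^{t+1}=W\mathbf y^t-\alpha\,{\rm Diag}(z^t\beta v).\tag{6}$$
We look for a game whose local gradients produce the last term.

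### A. Scalar quadratic games

*Proof of Theorem 2.* Group the players into $m=\lfloor n/2\rfloor$ pairs, with one single player if $n$ is odd. Let $P$ be the matrix that averages within each group, and let $W=\sigma P+(1-\sigma)\Pi$. This matrix is symmetric and has positive entries. Its eigenvalues are $1$, $\sigma$ and $0$, and the eigenvalue $1$ is simple.

Put
$$\varepsilon=\frac{80}\kappa\le\frac13,\qquad\nu=\frac n{2(1-\sigma)},\qquad\omega=\frac\varepsilon\nu\le\frac{1-\sigma}6.$$
We have $(zI-W)^{-1}=\frac\Pi{z-1}+\frac{P-\Pi}{z-\sigma}+\frac{I-P}z$. Hence $E_{ij}=E_0:=\frac{1-\sigma}{z-\sigma}$ for players in different pairs. For partners $i\ne j$,
$$E_{ij}=E_0\big(1+\nu\sigma(1-z^{-1})\big),\qquad E_{ii}=E_0\big(1+\nu(1-z^{-1})(2z-\sigma)\big).$$

For real $b,c$, let $B$ be the $m\times m$ matrix with diagonal entries $b$ and off-diagonal entries $(c-b)/(m-1)$. On the paired players define
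$$F(x)=Ax,\qquad A=\mu I+B\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad v=\mathbf 1\otimes\begin{pmatrix}1\\-\iota\end{pmatrix}.$$
The single player, if present, is decoupled and has $F_i(x)=\mu x_i$ and $v_i=0$. The costs are $J_i=\frac\mu2x_i^2+x_i\sum_{j\ne i}A_{ij}x_j$. Since $A-\mu I$ is skew-symmetric, Assumption 1 holds and $x^*=0$.

By (6), ${\rm Re}\,\mathbf y^t$ is a trajectory of (1) provided that $\sum_jA_{ij}E_{ij}v_j=\beta v_i$ for all paired $i$. After division by $E_0v_i$, this condition reads
$$\iota c+\iota b\nu\sigma(1-z^{-1})=w,\tag{7}$$
where
$$w=\frac{2\nu}\alpha(1-z)(z-\sigma)-\mu-\mu\nu(1-z^{-1})(2z-\sigma).$$
The real part of (7) is $-b\nu\sigma\sin\omega={\rm Re}\,w$, which determines $b$. The imaginary part then determines $c$.

It remains to check the Lipschitz constants. Put $D=\varepsilon(1-\sigma)/\alpha\le L_F/100$. The last term of $w$ has modulus at most $3\mu\varepsilon\le\mu$. The identity $(1-z)(z-\sigma)=(1-\sigma)(1-z)-(1-z)^2$ shows that this product has modulus at most $\frac76\omega(1-\sigma)$ and real part of modulus at most $\frac54\omega^2$. Therefore,
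$$|w|\le2\mu+\tfrac73D,\qquad|{\rm Re}\,w|\le2\mu+5\varepsilon D/n.$$
Since $\nu\sigma\sin\omega\ge2\varepsilon/5$ and $D/n\le L/200$, we get
$$|b|\le\frac{5\mu}\varepsilon+\frac{25D}{2n}\le\frac L8,\qquad|c|\le|w|+\varepsilon|b|\le\frac{L_F}{10}.$$
As $m-1\ge n/5$, each row of $A$ has norm at most $\mu+2|b|+\sqrt{5/n}\,|c|\le L$. Also, $\sigma_1(A)\le\mu+2|b|+|c|\le L_F$.

Finally, $\frac1n\mathbf 1^TE=\mathbf 1^T$. The average row of ${\rm Re}\,\mathbf y^t$ is thus ${\rm Re}(z^tv)$, which has norm $\sqrt m$ for all $t$. ∎

### B. Arbitrary symmetric networks

Let $W$ be as in Theorem 3. Then $G$ is positive semidefinite, $G\mathbf 1=0$, and its other $n-1$ eigenvalues are at least $1/2$. We first select a set of players on which $G$ is large and evenly spread.

**Lemma 4.** *There are a set $S\subseteq[n]$ of size $s\ge3$ and a number $r>0$ such that, with $Q=I-\frac1s\mathbf 1\mathbf 1^T$,*

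1. *every row of $G_S$ has norm at most $r$;*
2. $\|QG_SQ\|_{\rm Fro}\ge2^{-15}\sqrt s\,r$;
3. $\sqrt s\,r\ge\|G\|_{\rm Fro}/\log_2(2\chi)$.

The proof is in the Appendix. Fix such $S$ and $r$, and let $\gamma_i$, $i\in S$, be the rows of $G_S/r$, viewed as column vectors. The next lemma locates the players' estimates on the rotating trajectory.

**Lemma 5.** *Let $0<\varepsilon\le\frac12$ and $\omega=\varepsilon/(2nr)$. Then $\omega\sqrt n\le2\varepsilon$, and the $i$th row of $E_S$ is $\mathbf 1+k_i$, where*
$$\|k_i-\iota\tfrac\varepsilon2\gamma_i\|=O(\varepsilon^2).$$

*Proof.* Since $\log_2(2\chi)\le\log_2(2\sqrt n)\le2n^{1/4}$, Lemma 4 gives $\omega\|G\|_{\rm Fro}\le\varepsilon n^{-1/4}$. Together with $\|G\|_{\rm Fro}\ge\sqrt{n-1}/2$, this proves the first claim.

For each eigenvalue $\lambda\ne1$ of $W$,
$$\frac{z-1}{z-\lambda}=\frac{\iota\omega}{1-\lambda}\cdot\frac{z-1}{\iota\omega}\Big(1+\frac{z-1}{1-\lambda}\Big)^{-1}=\frac{\iota\omega}{1-\lambda}\big(1+O(\varepsilon n^{-1/4})\big).$$
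Hence
$$E=\mathbf 1\mathbf 1^T+\iota\frac\varepsilon{2r}\big(G+G^{1/2}\Delta G^{1/2}\big),\qquad\sigma_1(\Delta)=O(\varepsilon n^{-1/4}).$$
For $i\in S$ we have $G_{ii}\le r$, and $\sigma_1(G_S)\le\sqrt s\,r$. So the $i$th row of $(G^{1/2}\Delta G^{1/2})_S$ has norm at most $\sqrt{G_{ii}}\,\sigma_1(\Delta)\sqrt{\sigma_1(G_S)}=O(\varepsilon r)$. ∎

From now on we identify each action set $\mathbb R^2$ with $\mathbb C$. An overline denotes complex conjugation, and $\langle x,y\rangle={\rm Re}\sum_i\overline{x_i}y_i$. The gradient of a smooth real function is a game mapping. So is $x\mapsto Ax$ for any complex matrix $A$ with *real diagonal*, with the costs
$$\tfrac12A_{ii}|x_i|^2+{\rm Re}\Big(\overline{x_i}\sum_{j\ne i}A_{ij}x_j\Big).$$
Sums of game mappings are game mappings.

To respect the restriction on the diagonal, we use the following matrices. For $w\in\mathbb R^S$, let $Y(w)$ have zero diagonal and off-diagonal entries $\xi_i+\xi_j$, where
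$$\xi_i=\frac1{s-2}\Big(w_i-\frac{\mathbf 1^Tw}{2(s-1)}\Big).$$
Then $Y(w)$ is symmetric, and direct calculation gives
$$Y(w)\mathbf 1=w,\qquad|\xi_i|\le6\|w\|_\infty/s.\tag{8}$$

The errors $\iota\frac\varepsilon2\gamma_i$ are tangential to the rotation. We now build an almost monotone game mapping that turns them into a push away from the origin.

**Lemma 6.** *There are absolute constants $C_1\ge1$ and $c_1>0$ such that, for each $\varepsilon\in(0,1]$, there is a game mapping $N:\mathbb C^S\to\mathbb C^S$ with the following properties:*

(a) *$N(\mathbf 1)=0$, and $N(\zeta x)=\zeta N(x)$ whenever $|\zeta|=1$;*

(b) *each $N_i$ is $C_1$-Lipschitz, and $\langle N(x)-N(x'),x-x'\rangle\ge-C_1\varepsilon^2\|x-x'\|^2$;*

(c) $\frac1s\sum_{i\in S}{\rm Re}\,N_i(\mathbf 1+\iota\frac\varepsilon2\gamma_i)\le-2c_1\varepsilon+O(\varepsilon^2)$.

*Proof.* The mapping has a linear part, which exploits the off-diagonal entries of $G_S$, and a gradient part, which exploits its diagonal.

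Let $M=QG_SQ/r$, and let $w$ be its diagonal. The matrix $M$ is positive semidefinite, satisfies $M\mathbf 1=0$, and has rows of norm at most $2$. In particular, $0\le w_i\le2$. Put
$$B=M-{\rm Diag}(w)+Y(w).$$
By (8), $B$ is real and symmetric, has zero diagonal and rows of norm $O(1)$, and satisfies $B\mathbf 1=0$. Using $B=QBQ$, $\sum_{j\ne i}M_{ij}=-w_i$ and $|\xi_i|\le4$, we obtain
$$\begin{aligned}\sum_i(B\gamma_i)_i={\rm trace}(BM)&=\|M\|_{\rm Fro}^2-\sum_i(w_i+2\xi_i)w_i\\&\ge\|M\|_{\rm Fro}^2-10\,{\rm trace}\,M.\end{aligned}\tag{9}$$

Fix a smooth real function $\psi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\theta(\zeta)=\zeta^2\psi(|\zeta|)$ for $\zeta\in\mathbb C$. Writing $u=\mathbf 1^Tx/s$ and $y=Qx$, define
$$\phi(x)=\frac{\varepsilon^2}2\,{\rm Re}\Big(\iota\,\overline{\theta(u)}\sum_{j\in S}\theta(y_j/\varepsilon)\Big).$$
This function is invariant under $x\mapsto\zeta x$ for $|\zeta|=1$.

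The function $\theta$ and its first two real derivatives are bounded. In a direction $h$, the increment of $u$ has modulus at most $\|h\|/\sqrt s$, and that of $y$ has $\ell_1$-norm at most $\sqrt s\|Qh\|$. Thus, for an absolute constant $C_0$ and all $x,h$,
$$|D^2\phi(x)[h,h]|=O\big(\varepsilon^2\|h\|^2+\varepsilon\|h\|\|Qh\|+\|Qh\|^2\big)\le C_0\big(\varepsilon^2\|h\|^2+\|Qh\|^2\big).$$

Set
$$N(x)=\iota Bx+10\big(C_0Qx+\nabla\phi(x)\big).$$
This is a game mapping, and it commutes with multiplication by unit complex numbers. Property (b) follows from the Hessian bound and $\langle\iota Bh,h\rangle=0$.

Where $|u|<2$ and $\|y\|_\infty<2\varepsilon$, we have $\phi=\frac12{\rm Re}(\iota\,\overline u^2y^Ty)$, and so
$$\nabla\phi(x)=-\iota u^2\overline y+\frac{\iota\,\overline u\,y^Ty}s\mathbf 1.$$
This gives $N(\mathbf 1)=0$ and completes (a).

At $x=\mathbf 1+\iota\frac\varepsilon2\gamma_i$ we have $|u-1|\le\varepsilon/2$ and $y=\iota\frac\varepsilon2Q\gamma_i$. The vector $C_0Qx$ is purely imaginary there, so
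$${\rm Re}\,N_i(x)=-\frac\varepsilon2\big[(B\gamma_i)_i+10(Q\gamma_i)_i\big]+O(\varepsilon^2).$$
Now $\sum_i(Q\gamma_i)_i={\rm trace}\,M$. By (9) and Lemma 4, the brackets sum to at least $\|M\|^2_{\rm Fro}\ge2^{-30}s$. This is (c) with $c_1=2^{-32}$. ∎

It remains to add a strongly monotone linear term that makes the trajectory exact.

*Proof of Theorem 3.* Let $\delta\in(0,\frac12]$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ below do not depend on it. Put
$$C=\frac{4C_1^2}{c_1\delta},\qquad\ell=\frac L{2C_1},\qquad\varepsilon=\frac{2\mu}{c_1\ell}.$$
Since $\kappa\ge C$, we have $\varepsilon\le\delta$. Take $\omega$ and $k_i$ from Lemma 5 and $N$ from Lemma 6, and let $p_i=N_i(\mathbf 1+k_i)$. For small $\delta$, these lemmata give
$$\|k_i\|\le\varepsilon,\qquad|p_i|\le C_1\varepsilon,\qquad\frac1s\sum_i{\rm Re}\,p_i\le-c_1\varepsilon.\tag{10}$$
The number $\beta$ satisfies
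$$|\beta|\le n\omega/\alpha,\qquad|{\rm Re}\,\beta|\le\omega|\beta|/2.\tag{11}$$
The assumption on $\alpha$ and Lemma 4 give $\alpha\ge\mu/(c_1\delta\ell^2\sqrt s\,r)$. Hence $|\beta|\le\delta\ell\sqrt s$. By Lemma 5, also $|{\rm Re}\,\beta|\le\delta\ell\varepsilon$.

Write $\beta\mathbf 1-\ell p=f+\iota f'$ with $f,f'\in\mathbb R^S$, and let $m=\mathbf 1^Tf/s$. By (10),
$$(c_1-\delta)\ell\varepsilon\le m\le(C_1+\delta)\ell\varepsilon,\qquad\|f\|_\infty+\|f'\|_\infty=O(\delta\ell\sqrt s).$$
Define
$$A=mI+\frac1s(f\mathbf 1^T-\mathbf 1f^T)+\iota Y(f').$$
The matrix $A-mI$ is skew-Hermitian with zero diagonal. By (8), $A\mathbf 1=\beta\mathbf 1-\ell p$, and the rows of $A$ have norm $O(\delta\ell)$.

Let $\pi$ be a permutation of $S$ without fixed points. Let $A'$ be the matrix with entries
$$A'_{i,\pi(i)}=-\frac{(Ak_i)_i}{1+(k_i)_{\pi(i)}}$$
and zeros elsewhere. It has at most one nonzero entry in each row and column, so $\sigma_1(A')=O(\delta\ell\varepsilon)$.

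On the players in $S$, use the game mapping
$$F(x)=\ell N(x)+Ax+A'x.$$
Each component is Lipschitz with constant $L/2+O(\delta\ell)\le L$. The mapping is strongly monotone with constant at least
$$m-\sigma_1(A')-C_1\ell\varepsilon^2\ge(c_1-O(\delta))\ell\varepsilon\ge\tfrac12c_1\ell\varepsilon=\mu.$$
Give each player outside $S$ the cost $\frac\mu2|x_i|^2$. The whole game satisfies Assumptions 1 and 2. Its equilibrium is $0$, since Lemma 6(a) implies $N(0)=0$.

By construction, for $i\in S$,
$$F_i(\mathbf 1+k_i)=\ell p_i+(\beta-\ell p_i)+(Ak_i)_i-(Ak_i)_i=\beta.$$
Consequently, $F_i(z^t(\mathbf 1+k_i))=z^t\beta$ for all $t$. Let $v$ be the indicator vector of $S$. The columns of $\mathbf y^t$ outside $S$ vanish, and so do the gradients of the corresponding players. Thus $\tilde F(\mathbf y^t)={\rm Diag}(z^t\beta v)$, and (6) shows that $\mathbf y^t$ is a trajectory of (1). Its norm is constant and positive. ∎

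*Proof of Corollary 1.* The upper bound is Theorem 1 with $\alpha=\mu/(4L^2H)$.

For the lower bound, Theorem 3 gives $q(\alpha)\ge1$ whenever $\alpha\ge\alpha_0:=C\log_2(2\chi)\mu/(L^2H)$. For $\alpha<\alpha_0$, take the scalar game $J_i=\frac\mu2x_i^2$. The first column of $\mathbf x^t$ then evolves by the symmetric matrix $W-\alpha\mu e_1e_1^T$. Its Rayleigh quotient at $\mathbf 1$ is $1-\alpha\mu/n$, so $q(\alpha)\ge1-\alpha_0\mu/n$. ∎

*Remark 3.* The step size restriction of Theorem 3 persists under two standard modifications. Replace $\tilde F(\mathbf x^t)$ in (1) by the implicit term $\tilde F(\mathbf x^{t+1})$, or by the extrapolation $(1+\vartheta)\tilde F(\mathbf x^t)-\vartheta\tilde F(\mathbf x^{t-1})$ with $\vartheta\in[0,1]$. Then $\beta$ must be divided by $z$ or by $1+\vartheta(1-z^{-1})$, respectively. Both numbers have modulus at least $1$ and argument in $[0,\omega]$. Since $\arg(1-z)=(\omega-\pi)/2$, the bounds (11) still hold. The construction uses no other estimate of $\beta$.

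## VI. Comparison with Known Convergence Rates

The guarantees in [1], [4], [7] all have the form $1-O(\alpha\mu/n)$ per iteration, so it suffices to compare the admissible step sizes.

- The last condition in Theorem 1 of [1] forces $\alpha\le\mu^3(1-\sigma^2)/(2n(n-1)L^4)$. The guaranteed time constant has order at least $n^3\kappa^4/(1-\sigma)$.
- The determinant condition for the $2\times2$ matrix in Theorem 1 of [4] forces $\alpha<2\mu(1-\sigma^2)/(\sigma^2L_F^2)$. For $\sigma\ge1/2$, this gives order at least $nL_F^2/(\mu^2(1-\sigma))$. Under Assumptions 1 and 2 alone, that is $n^2\kappa^2/(1-\sigma)$.
- The condition $\alpha\le g_1$ in Theorem 1 of [7] forces $\alpha=O(\mu(1-\sigma)/(nL^2))$. This again gives order at least $n^2\kappa^2/(1-\sigma)$.

Our Theorem 1 gives the time constant $16nL\Lambda/\mu^2$. It replaces $L_F^2$ in the second bound by at most $LL_F$. It improves the order $n^2\kappa^2/(1-\sigma)$ by the factor $n/((1-\sigma)H)$, which lies between $\sqrt n$ and $n$ by (2).

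Theorem 2, combined with the scalar game in the proof of Corollary 1, also settles the worst case over networks. For $n\ge4$, $\sigma\ge1/2$ and $\kappa\ge240$, the best time constant on the worst network has order exactly $n^{3/2}\kappa^2/(1-\sigma)$, even for scalar actions.

The table evaluates Corollary 1 when $W$ is the lazy simple random walk on a regular graph.

| Network | Order of $H$ | Guarantee in [1] | Guarantee in [4], [7] | Exact order of $\mathcal T$ |
|---|---|---|---|---|
| Complete graph, expander | $n^{1/2}$ | $n^3\kappa^4$ | $n^2\kappa^2$ | $n^{3/2}\kappa^2$ |
| Hypercube | $n^{1/2}$ | $n^3\kappa^4\log n$ | $n^2\kappa^2\log n$ | $n^{3/2}\kappa^2$ |
| Three-dimensional torus | $n^{2/3}$ | $n^{11/3}\kappa^4$ | $n^{8/3}\kappa^2$ | $n^{5/3}\kappa^2$ |
| Two-dimensional torus | $n$ | $n^4\kappa^4$ | $n^3\kappa^2$ | $n^2\kappa^2$ |
| Ring | $n^2$ | $n^5\kappa^4$ | $n^4\kappa^2$ | $n^3\kappa^2$ |

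For expanders, $H$ is given by (2), and $\chi\le\sqrt2/(1-\sigma)$ is bounded. The other graphs are vertex-transitive, so $\chi=1$. On the $p$-dimensional hypercube, $I-W$ has the eigenvalues $k/p$ with multiplicities $\binom pk$. On the $p$-dimensional torus its eigenvalues have order $\|k\|^2n^{-2/p}$ for integer frequency vectors $k$, and $\sum_{k\ne0}\|k\|^{-4}$ converges for $p\le3$.

## VII. Conclusion

For symmetric positive semidefinite mixing matrices and large enough $\kappa$, the largest safe step size of distributed gradient play has order $\mu/(L^2H)$, and its best time constant has order $n\kappa^2H$. These orders are exact on vertex-transitive networks and expanders, and exact up to a factor $O(\log n)$ in general.

The lower bounds concern gradient play with a common constant step size, and not all distributed algorithms. Their constants are large and have not been optimized. It remains open whether the logarithmic gap on irregular networks can be closed, and whether Theorem 1 extends to constrained action sets, which [4] and [7] cover.

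## Appendix

*Proof of Lemma 4.* Let $\varphi_i=G^{1/2}e_i$, so that $\sum_i\varphi_i=0$. For $V\subseteq[n]$, let $m_V$ be the mean of the $\varphi_i$ over $V$, and put
$$h(V)=\Big\|\sum_{i\in V}\varphi_i\varphi_i^T\Big\|_{\rm Fro},\qquad\tilde h(V)=\Big\|\sum_{i\in V}(\varphi_i-m_V)(\varphi_i-m_V)^T\Big\|_{\rm Fro}.$$
Since $\|XX^T\|_{\rm Fro}=\|X^TX\|_{\rm Fro}$, we have $h(V)=\|G_V\|_{\rm Fro}$ and $\tilde h(S)=\|QG_SQ\|_{\rm Fro}$. The function $h$ is monotone and subadditive. Define
$$\tau=\max_{V\ne\emptyset}\ \min\{h(T):T\subseteq V,\ |T|\ge|V|/2\},$$
and let $V_0$ attain the maximum. This definition gives the following property.

(P) *Every set $V$ has a subset $T$ with $|T|\ge|V|/2$ and $h(T)\le\tau$.*

*Step 1: a lower bound on $\tau$.* Start from $[n]$ and remove a subset given by (P) a total of $k=\lceil2\log_2(2\chi)\rceil$ times. At most $n2^{-k}$ indices remain. On the remaining set, $h$ is at most $2^{-k/2}\chi\|G\|_{\rm Fro}\le\|G\|_{\rm Fro}/2$. Subadditivity gives $\|G\|_{\rm Fro}\le2k\tau$, and therefore
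$$6\tau\ge\|G\|_{\rm Fro}/\log_2(2\chi).\tag{12}$$

*Step 2: a set whose large subsets are spread out.* We claim that there is a nonempty set $U$ such that
$$h(U)\le2\tau,\qquad\tilde h(V)\ge2^{-12}\tau\ \text{ for all }V\subseteq U\text{ with }|V|\ge\tfrac34|U|.\tag{13}$$

Applying (P) twice gives $U_0\subseteq V_0$ with $|U_0|\ge\frac34|V_0|$ and $h(U_0)\le2\tau$. If $U_0$ satisfies (13), we are done. Otherwise there is $V\subseteq U_0$ with $q:=|V|\ge\frac9{16}|V_0|$ and $\tilde h(V)<\tau/2$. The choice of $V_0$ gives $h(V)\ge\tau$. Writing $m=m_V$, we obtain
$$q\|m\|^2\ge h(V)-\tilde h(V)\ge\tau/2.$$

Let $f_i=\langle\varphi_i,m\rangle/\|m\|$ for $i\in[n]$. For every set $T$ we have $\sum_{i\in T}f_i^2\le h(T)$. Apply (P) to the indices of the $j$ largest values $|f_i|$. This shows that the $j$th largest value is at most $\sqrt{2\tau/j}$. Summing over $j$ gives
$$\sum_{i\in A}|f_i|\le\sqrt{8\tau|A|}\quad\text{for all }A\subseteq[n].\tag{14}$$

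Let $A_+=\{i\in V:f_i\ge\|m\|/2\}$ and $A_-=\{i\in[n]:f_i<0\}$. Since $\sum_{i\in V}f_i=q\|m\|$ and $\sum_{i\in[n]}f_i=0$,
$$\sum_{i\in A_-}|f_i|\ge\sum_{i\in A_+}f_i\ge\frac{q\|m\|}2\ge\sqrt{q\tau/8}.$$
By (14), both sets have at least $q/64$ elements. By (P), there are subsets $T_\pm\subseteq A_\pm$ of size $j=\lceil q/128\rceil$ with $h(T_\pm)\le\tau$. Put $U=T_+\cup T_-$, so that $h(U)\le2\tau$.

Any $V'\subseteq U$ with $|V'|\ge\frac34|U|$ contains at least $j/2$ disjoint pairs with one element in each of $T_\pm$. Within a pair the values of $f$ differ by at least $\|m\|/2$. Each pair thus contributes at least $\|m\|^2/8$ to the sum of squared deviations of $f$ from its mean on $V'$. That sum is at most $\tilde h(V')$, so
$$\tilde h(V')\ge j\|m\|^2/16\ge2^{-12}\tau.$$
This proves (13).

*Step 3: removal of the large rows.* Since $h(U)\le2\tau$, at most $|U|/4$ rows of $G_U$ have norm above $4\tau/\sqrt{|U|}$. Remove their indices and call the remaining set $S$. The rows of $G_S$ have norm at most $4\tau/\sqrt{|S|}$, and $\tilde h(S)\ge2^{-12}\tau$ by (13). In particular, $|S|\ge2$.

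If $|S|=2$, apply (P) to two indices outside $S$, which exist because $n\ge4$. This gives an index $i$ with $h(\{i\})\le\tau$, which we add to $S$. Adding an index cannot decrease $\tilde h$, because the centered sum grows in the positive semidefinite order. The rows of $G_S$ now have norm at most $h(S)\le3\tau\le6\tau/\sqrt3$.

In both cases, $r=6\tau/\sqrt s$ satisfies the first two claims of the lemma. The third claim is (12). ∎
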